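\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{How Much Compromise? Nearly Tight Generalization Rates\\ for MADGRAD on Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithms, the worst-case test error of MADGRAD with the hinge loss on data with a fixed linear margin. The model is a linear predictor, or a two-layer leaky-ReLU network of any width with a fixed output layer and bounded initialization. The method has momentum and no damping, and its step sizes obey an explicit upper bound that permits unlimited training. With $n$ examples and batch size $B$, the error at convergence is of order $\sqrt{B}/n$ for sparse binary inputs and $B/n$ for inputs bounded in $\ell_{4/3}$, regardless of dimension. The exponent $4/3$ cannot be increased. We obtain the corresponding rates, at all training times past a constant, for every denominator exponent $p<1/2$. At AdaGrad's exponent $p=1/2$, no such guarantee holds for real-valued inputs. For $\ell_{4/3}$ inputs with an $\ell_4$ margin and a fixed batch size, MADGRAD has error $\tilde O(1/n)$, while SGD, AdaGrad and Adam (the last two undamped) each have constant worst-case error.
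\end{abstract}

\section{Introduction}

Coordinate-wise adaptive methods are the default way to train large models, yet they have a reputation for poor generalization. Much of it comes from \citet{wilson}, who exhibit a sparse, linearly separable problem on which full-batch gradient descent makes no test errors, while AdaGrad \citep{duchi} and Adam \citep{adam} are close to chance. These methods give a feature seen once about the same weight as a feature seen in every example, and so they memorize.

\citet{madgrad} introduced MADGRAD to show that this price need not be paid. MADGRAD is a dual averaging method with momentum whose denominator is the \emph{cube} root of the accumulated squared gradients. In their experiments it matches or beats both SGD and Adam on test data. Their theory, however, is a convergence rate for the objective being sampled. It does not bound the test error once a finite training set is reused. They suggest that dual averaging helps through a decaying Euclidean regularizer, and they motivate the cube root by step size considerations.

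We prove that MADGRAD generalizes, and we find what its adaptivity costs. Our setting is the one in which \citet{brutzkus} proved that SGD generalizes on over-parameterized networks: the hinge loss, linearly separable data, and a leaky-ReLU network with a fixed output layer. Replace the cube root by a power $p$. Then, for undamped methods with the step sizes specified below, the worst-case test error at convergence is as follows, up to logarithms.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Method & $p$ & Sparse binary inputs & Inputs with $\|X\|_{2-2p}\le1$\\
\hline\hline
SGD with momentum & $0$ & $1/n$ & $1/n$\\
\hline
MADGRAD & $1/3$ & $\sqrt B/n$ & $B/n$\\
\hline
General & $[0,1/2)$ & $B^{p/(1-p)}/n$ & $\min\{1,B^{p/(1-2p)}/n\}$\\
\hline
\end{tabular}
\end{center}

The constants depend on the margin, but not on the dimension, the width or the number of epochs. For dual averaged AdaGrad ($p=1/2$) we prove lower bounds of order $B/n$ and $1$ in the two columns, at finite horizons. Dual averaging alone therefore does not explain the generalization of MADGRAD. The cube root is essential, and the norm that it controls is the $\ell_4$ norm.

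\section{Problem Setup}

\paragraph{Method.} Fix $p\in[0,1/2]$, a momentum parameter $c\in(0,1]$ and deterministic weights $\lambda_k\in(0,1]$. Starting from $s_0=\nu_0=0$ and $z_0=x_0$, iterate
\begin{equation}\label{eq:alg}
\begin{aligned}
s_{k+1}&=s_k+\lambda_kg_k, & \nu_{k+1}&=\nu_k+\lambda_kg_k^2,\\
z_{k+1}&=x_0-s_{k+1}/\nu_{k+1}^{\,p}, & x_{k+1}&=(1-c)x_k+cz_{k+1}.
\end{aligned}
\end{equation}
Operations are coordinate-wise, with $0/0=0$ and $0^0=1$. MADGRAD with step sizes $\gamma_k$ and $\epsilon=0$ is the case $p=1/3$, $\lambda_k=\gamma_k\sqrt{k+1}$. We do not add the $G^2$ term that \citet{madgrad} place in the denominator for their analysis. For $p<1/2$ define
\[
r=2-2p,\qquad q=\frac{r}{r-1},\qquad \kappa=\frac{p}{1-2p},
\]
so that $q=2+2\kappa$. For all $p$ let $\kappa'=p/(1-p)$. MADGRAD has $r=4/3$, $q=4$, $\kappa=1$ and $\kappa'=1/2$.

The \emph{training time} is $\Lambda_k=\sum_{j<k}\lambda_j$. For batch size $B$, we call a schedule \emph{admissible} if
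\begin{equation}\label{eq:sched}
\lambda_kM_k^{\kappa}\le1\ \text{ for all }k,\qquad\text{where } M_k=\max\{1,\min\{\Lambda_k,B\}\}.
\end{equation}
For MADGRAD this includes $\gamma_k=1/(B\sqrt{k+1})$ and $\gamma_k=1/(2k+2)$, both of which have $\Lambda_k\to\infty$. It also includes any constant $\gamma\le1/T$ over $T$ steps.

\paragraph{Model.} Let $\sigma(t)=\max\{t,\alpha t\}$ with $\alpha\in(0,1]$ and $\sigma'(0)=1$. For fixed signs $b_j\in\{\pm1\}$ and parameters $x=(w_1,\dots,w_m)\in\R^{m\times D}$, set
\[
F(x;X)=m^{-1/r}\sum_{j=1}^mb_j\,\sigma(\ip{w_j}{X}),\qquad N_t(x)=m^{-1/r}\sum_{j=1}^m\|w_j\|_t .
\]
We assume $N_2(x_0)\le1$. Norms $\|x\|_t$ are entry-wise. The \emph{linear model} is the special case $F(x;X)=\ip{x}{X}$ with $x_0=0$.

\paragraph{Data.} We draw $n$ independent examples $(X_i,y_i)\in\R^D\times\{\pm1\}$. A distribution is \emph{$R$-separable} if some $u$ with $\|u\|_2\le R$ has $y\ip uX\ge1$ almost surely. It is \emph{$h$-quantized} if all entries of $X$ are integer multiples of $h$. For example, vectors in $\{0,\pm1\}^D$ with at most $1/h$ nonzero entries, scaled by $h$, are $h$-quantized with $\|X\|_1\le1$. We call these \emph{sparse binary} inputs.

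The batches $I_k$ are independent uniform subsets of $\{1,\dots,n\}$ of size $B$, so $B=n$ is full-batch training. The gradient is
\[
g_k=\frac1B\sum_{i\in I_k}\ell'\big(y_iF(x_k;X_i)\big)\,y_i\nabla F(x_k;X_i).
\]
Unless stated otherwise $\ell(t)=\max\{0,1-t\}$, with $\ell'(1)=0$. An example is \emph{active} at $x$ if its margin $yF(x;X)$ is less than $1$. Let $\widehat{\err}(x)$ be the fraction of training examples that are active, and let $\err(x)=\Pr[\operatorname{sign}F(x;X)\ne y]$ be the test error, with $\operatorname{sign}0=1$. We report
\[
\Err_T=\frac1{\Lambda_T}\sum_{k<T}\lambda_k\,\err(x_k),\qquad \Err_\infty=\err\Big(\lim_{k\to\infty}x_k\Big).
\]
The first is the error of a random iterate. Whenever $T=\infty$ we assume $\Lambda_\infty=\infty$.

\section{Related Work}

For SGD, \citet{brutzkus} obtain a width-independent $\tilde O(1/n)$ bound in our setting. They extend the perceptron argument of \citet{novikoff} and apply sample compression. We borrow their comparator and their use of homogeneity. Perceptron bounds for other \emph{fixed} geometries are given by \citet{grove}. In our problem the geometry is built from the training data, and its weights can be arbitrarily close to zero.

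The implicit bias of AdaGrad depends on the trajectory \citep{gunasekar}. \citet{qian} show that on separable data it maximizes a margin weighted by its own limiting denominators. This does not by itself control the test error, since those weights depend on the sample. For Adam, \citet{wang} obtain the Euclidean margin when the damping constant eventually dominates, and \citet{zhang} obtain the $\ell_\infty$ margin for full batches without damping. \citet{gronich} show that the answer also depends on the learning rate schedule. Dual averaging has non-convex convergence guarantees \citep{liu}, which in the adaptive case depend on the size of the iterates. Undamped dual averaging with a square root was analyzed in the online setting by \citet{orabona}.

On the negative side, \citet{zou} separate Adam from gradient descent on a specific image-like distribution, and \citet{tang} study the role of the batch size in such a model. The generalization gap of large batches was observed by \citet{keskar}. Our lower bounds use the private features and the scale invariance identified by \citet{wilson}. The idea of lowering the exponent below $1/2$ to improve generalization is due to \citet{padam}, who support it with experiments and optimization bounds.

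We know of no earlier bound on the test error of an undamped coordinate-wise adaptive method, over a whole margin class, that is independent of the dimension and the number of epochs. Nor do we know of matching bounds in terms of the exponent and the batch size.

\section{Mechanism}

Write $a_k=\nu_k^{\,p}$ and $\zeta_k=z_k-x_0$. The proof combines one property of dual averaging with one property of the exponent.

\subsection{Dual averaging bounds a weighted norm}

A dual averaging iterate is a gradient sum divided by a single diagonal matrix. This lets us run a perceptron argument in the method's own norm, which shows that
\[
W_k=\sum_da_{k,d}\,\zeta_{k,d}^2
\]
stays bounded on separable data. The bound is not yet useful, because a coordinate with a tiny $a_{k,d}$ can carry a large weight almost for free.

\subsection{The cube root turns it into a fixed norm}

Let $L_k=\sum_{j<k}\lambda_j\mathbf 1\{g_j\ne0\}$. Cauchy--Schwarz gives $s_{k,d}^2\le L_k\nu_{k,d}$, that is, $\zeta_{k,d}^2\le L_k\nu_{k,d}^{1-2p}$. For $p<1/2$, raising this to the power $\kappa$ and multiplying by $\zeta_{k,d}^2$ gives
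\begin{equation}\label{eq:key}
|\zeta_{k,d}|^{q}\le L_k^{\kappa}\,a_{k,d}\,\zeta_{k,d}^2,\qquad\text{hence}\qquad\|\zeta_k\|_q^q\le L_k^\kappa W_k .
\end{equation}
A large weight forces a large denominator. For MADGRAD the inequality reads $\|\zeta_k\|_4^4\le L_kW_k$. For the square root, $\nu$ drops out and nothing is forced. The batch size enters through $L_k$: a step counts fully toward $L_k$ even if only one of its $B$ examples is active.

The same inequality replaces damping in the analysis. One large gradient can multiply a small denominator many times over and wipe out a large weight, so the steps of the method need not be short. Inequality \eqref{eq:key} shows that each such jump also removes a definite amount from $W_k$. This loss offsets the jump and its delayed effect through momentum.

\section{Generalization Theory}

All proofs are in the appendix.

\begin{thm}\label{thm:upper}
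Let $p\in[0,1/2)$ and let the schedule be admissible. Suppose the distribution is $R$-separable with $\|X\|_r\le1$. If $\Lambda_\infty=\infty$, then almost surely $x_k$ converges to a point with zero training loss. For every $1\le T\le\infty$,
\begin{equation}\label{eq:up1}
\E\,\Err_T\le C\left(\frac1{\Lambda_T}+\frac{M_T^{\kappa}\log^2(2n)}{n}\right).
\end{equation}
If the distribution is also $h$-quantized and $1/\alpha$ is an integer, then
\begin{equation}\label{eq:up2}
\E\,\Err_T\le C\left(\frac1{\Lambda_T}+\frac{(B/h)^{\kappa'}\log^2(2n)}{n}\right).
\end{equation}
The constant $C$ depends only on $p,R,c,\alpha$, and for fixed $p$ it is polynomial in $R$, $1/c$ and $1/\alpha$.
\end{thm}

Both bounds are tight in $\Lambda_T$, $B$ and $n$ up to the logarithms, already for the linear model.

\begin{thm}\label{thm:lower}
Consider the linear model. For each $p$ and $c$ there is $c_0>0$ such that the following hold for all $1\le B\le n$ and all $T\le\infty$ with $\Lambda_T\ge4$.
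\begin{enumerate}
\item[(a)] Let $p<1/2$ with an admissible schedule, or let $p=1/2$ with $T<\infty$. Some $4$-separable distribution with sparse binary inputs ($h=1/4$) has
\[
\E\,\Err_T\ge c_0\left(1/\Lambda_T+B^{\kappa'}/n\right).
\]
\item[(b)] Let $p<1/2$ with an admissible schedule. Some $4$-separable distribution with $\|X\|_1\le1$ has
\[
\E\,\Err_T\ge c_0\min\left\{1,\ 1/\Lambda_T+M_T^{\kappa}/n\right\}.
\]
\end{enumerate}
\end{thm}

For MADGRAD, the worst-case learning curves at training time $\Lambda\ge4$ are therefore
\[
\tilde\Theta\left(\frac1\Lambda+\frac{\sqrt B}{n}\right)\ \text{ on sparse binary inputs},\qquad
\tilde\Theta\left(\frac1\Lambda+\frac{\min\{\Lambda,B\}}{n}\right)\ \text{ on $\ell_{4/3}$ inputs}.
\]
Sparse binary inputs with full batches are the regime of \citet{wilson}. There MADGRAD converges to error $\tilde O(n^{-1/2})$, while the same algorithm with a square root has constant worst-case error.

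\subsection{Label noise and the logistic loss}

With early stopping, neither separability nor the hinge loss is needed.

\begin{thm}\label{thm:noise}
Run MADGRAD with the hinge or logistic loss, any batch size, and $\lambda_k\max\{1,\Lambda_k\}\le1$. Suppose $\|X\|_{4/3}\le1$. Let $\|u\|_2\le R$ and $\ell_*=\E\max\{0,1-y\ip uX\}$. If $1\le\Lambda_T\le n$, then
\[
\E\,\Err_T\le C\left(\ell_*+\frac{\log^{3/2}(2n)}{\Lambda_T}\right)\left(1+\frac{\Lambda_T^2\log^3(2n)}n\right),
\]
where $C$ depends only on $R,c,\alpha$. Stopping at $\Lambda_T\asymp\sqrt n/\log^{3/2}(2n)$ gives error $O(\ell_*)+\tilde O(n^{-1/2})$.
\end{thm}

\subsection{Comparison to SGD and Adam}

MADGRAD also learns from a margin measured in $\ell_4$, which is a weaker requirement than a Euclidean margin.

\begin{thm}\label{thm:l4}
Suppose $\|X\|_{4/3}\le1$ and $y\ip uX\ge1$ almost surely, with $\|u\|_4\le R$. Then MADGRAD with $\lambda_k=1/B$ converges almost surely, and $\E\,\Err_\infty\le C\log^2(2n)/n$. The constant $C$ is polynomial in $B$, $R$, $1/c$ and $1/\alpha$.
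\end{thm}

Parts (a) and (b) of the next result show that the standard methods have no such guarantee. Part (c) shows that the input norm in Theorem~\ref{thm:upper} cannot be weakened.

\begin{prop}\label{prop:fail}
Consider the linear model. Fix $n$, $B$, $T<\infty$, $\eta\in(0,1/2)$, and the hyper-parameters of the method.
\begin{enumerate}
\item[(a)] Some distribution satisfies the assumptions of Theorem~\ref{thm:l4} with $R=2$ and has the following property. With probability at least $1-\eta$, every vector in the span of the training inputs has test error at least $1/2-\eta$. This covers all iterates of SGD, with or without momentum.
\item[(b)] For AdaGrad in either form and for Adam, all with $\epsilon=0$, some $8$-separable distribution with $\|X\|_1\le1$ has $\err(x_k)\ge1-\eta$ for $1\le k\le T$.
\item[(c)] For method \eqref{eq:alg} with $0<p<1/2$ and any finite $t>2-2p$, some $8$-separable distribution with $\|X\|_t\le1$ has $\err(x_k)\ge1-\eta$ for $1\le k\le T$.
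\end{enumerate}
\end{prop}

\section{Discussion}

\subsection{Batch size and stopping}

In the setting of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and up to logarithms:
\begin{itemize}
\item At a fixed batch size, MADGRAD has the same $1/n$ rate as SGD and needs no early stopping.
\item On sparse binary inputs, a batch of size $B$ costs a factor $\sqrt B$. No choice of horizon avoids this.
\item On $\ell_{4/3}$ inputs with $B\gg\sqrt n$, the worst-case learning curve is U-shaped. It falls to $n^{-1/2}$ at $\Lambda\approx\sqrt n$ and then rises to $B/n$.
\end{itemize}

\subsection{Limitations}

We have not optimized the dependence on $R$, $c$ and $\alpha$. Condition \eqref{eq:sched} rules out a constant $\gamma$ over an infinite horizon, and we do not know how far it can be relaxed. Our result for the logistic loss needs early stopping. The comparator is always linear and the output layer is fixed, so the theorems do not cover deep networks.

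\section{Conclusion}

On data with a linear margin and inputs bounded in $\ell_{4/3}$, MADGRAD with the hinge loss and admissible steps can be trained indefinitely with a dimension-free guarantee on its test error. Its worst-case cost relative to SGD is an explicit power of the batch size. The guarantee extends to every exponent below $1/2$, with the matching input norm, and fails at the square root.

\appendix

\section{Theory}

In this section $p<1/2$, $\|X\|_r\le1$, and $\ell$ is the hinge or logistic loss. Define
\[
\mu_k=\frac1B\sum_{i\in I_k}\big|\ell'(y_iF(x_k;X_i))\big|\in[0,1],\qquad S_k=\sum_{j<k}\lambda_j\mu_j,\qquad\bar S_k=1+S_k .
\]
We have $\|\nabla F\|_r\le1$ and $\ip{\nabla F(x;X)}{x}=F(x;X)$. Since $\|X\|_2\le1$, we also have $|\ip{\nabla F}{x_0}|\le N_2(x_0)\le1$. Hence
\begin{equation}\label{eq:basic}
\|g_k\|_r\le\mu_k,\qquad|\ip{g_k}{x_0}|\le\mu_k .
\end{equation}
With $\beta=1-c$, unrolling the momentum step gives
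\begin{equation}\label{eq:mom}
x_k-x_0=\sum_{j=1}^kc\beta^{k-j}\zeta_j,\qquad z_k-x_k=\sum_{j<k}\beta^{k-j}(\zeta_{j+1}-\zeta_j).
\end{equation}
The weights in the first sum add up to at most $1$. We will also use the identities $\kappa'=2p/r$ and $2/q+\kappa'=1$.

\subsection{Support function}

The quantity $W_k=\sum_ds_{k,d}^2/a_{k,d}$ is twice the support function of \citet{nesterov}, in the diagonal form used by \citet{madgrad}. The following bound on it needs neither convexity nor damping.

\begin{lem}\label{lem:W}
For every sequence of batches and every finite $T$,
\[
W_T\le-2\sum_{k<T}\lambda_k\ip{g_k}{x_k}+\frac4cS_T+\frac4{c^2}\sum_{k<T}\lambda_k\mu_k\left(\lambda_kL_k^\kappa\right)^{1-2p}.
\]
\end{lem}

\begin{proof}
Let $\theta_k=1-a_k/a_{k+1}\in[0,1]$, with $\theta_{k,d}=0$ if $a_{k+1,d}=0$. Let $E_k=\sum_d\theta_{k,d}a_{k,d}\zeta_{k,d}^2$. The update is
\[
\zeta_{k+1}=(1-\theta_k)\zeta_k-\lambda_kg_k/a_{k+1}.
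\]
Square it, multiply by $a_{k+1}$, and sum over coordinates:
\begin{equation}\label{eq:step}
W_{k+1}-W_k=-E_k-2\lambda_k\ip{g_k}{\zeta_k}+2\lambda_k\ip{g_k}{\theta_k\zeta_k}+\lambda_k\ip{g_k}{\lambda_kg_k/a_{k+1}} .
\end{equation}
Since $a_{k+1}\ge(\lambda_kg_k^2)^p$, we have $|\lambda_kg_k/a_{k+1}|\le|g_k|^{1-2p}$. As $(1-2p)q=r$, this vector has $\ell_q$ norm at most $1$. By \eqref{eq:key} and $\theta_k^q\le\theta_k$,
\[
\|\theta_k\zeta_k\|_q\le(L_k^\kappa E_k)^{1/q},\qquad\text{so}\qquad\|\zeta_{k+1}-\zeta_k\|_q\le1+(L_k^\kappa E_k)^{1/q}.
\]
Substitute $\zeta_k=x_k-x_0+(z_k-x_k)$ in the second term of \eqref{eq:step}. H\"older's inequality, \eqref{eq:basic}, \eqref{eq:mom} and the monotonicity of $L_k$ give
\[
W_{k+1}-W_k\le-E_k-2\lambda_k\ip{g_k}{x_k}+2\lambda_k\mu_k+2\lambda_k\mu_k\sum_{j\le k}\beta^{k-j}\left(1+(L_k^\kappa E_j)^{1/q}\right).
\]
The summand $j=k$ covers the last two terms of \eqref{eq:step}. By Young's inequality and $r/q=r-1=1-2p$,
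\[
2\lambda_k\mu_k(L_k^\kappa E_j)^{1/q}\le cE_j+(2\lambda_k\mu_k)^r\left(\frac{L_k^\kappa}{c}\right)^{r/q}\le cE_j+\frac4c\lambda_k\mu_k(\lambda_kL_k^\kappa)^{1-2p}.
\]
Now sum over $k<T$ and use $\sum_i\beta^i\le1/c$. The terms $c\beta^{k-j}E_j$ total at most $\sum_{j<T}E_j$, so they are cancelled by the terms $-E_k$.
\end{proof}

\subsection{Lemmas}

Given $u\in\R^D$, define the comparator $U\in\R^{m\times D}$ with rows $U_j=b_jm^{-1/q}u/\alpha$.

\begin{lem}\label{lem:comp}
Let $Y_T=\sum_{k<T}\frac{\lambda_k}B\sum_{i\in I_k}\max\{0,1-y_i\ip u{X_i}\}$. Then
\[
S_T\le\Big(W_T\sum_da_{T,d}U_d^2\Big)^{1/2}+\frac{Y_T}\alpha,\qquad\sum_da_{T,d}U_d^2\le\frac{S_T^{\,p}\|u\|_2^2}{\alpha^2}.
\]
\end{lem}

\begin{proof}
We have $y\ip{\nabla F}U=\bar\sigma\,y\ip uX/\alpha$, where $\bar\sigma\in[\alpha,1]$ is the average slope of the $m$ units. Considering the two signs of $y\ip uX$ shows that this is at least $1-\max\{0,1-y\ip uX\}/\alpha$. Multiply by $\lambda_k|\ell'|/B$ and sum over steps and examples to get
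\[
S_T-Y_T/\alpha\le\ip{-s_T}{U}=\sum_da_{T,d}\zeta_{T,d}U_d .
\]
Cauchy--Schwarz gives the first claim. Each entry of $g_k$ is at most $m^{-1/r}\mu_k$ in absolute value, so $\nu_{T,d}\le m^{-2/r}S_T$. Also $\|U\|_2^2=m^{1-2/q}\|u\|_2^2/\alpha^2$. The powers of $m$ cancel because $2/q+2p/r=1$.
\end{proof}

\begin{lem}\label{lem:norm}
Under the assumptions of Theorem~\ref{thm:upper}, let
\[
S_*=\left(\frac{5R}{c\alpha}\right)^{2/(1-2p)},\qquad W_*=\frac{10}{c^2}S_*^{1+p}.
\]
For every sequence of batches and every $k$,
\[
\bar S_k\le S_*,\qquad N_q(x_k-x_0)^q\le\|x_k-x_0\|_q^q\le(M_kS_*)^\kappa W_* .
\]
In the quantized case, $N_t(x_k-x_0)^t\le(B/(\alpha h))^{\kappa'}W_*$ for $t=2+\kappa'$.
\end{lem}

\begin{proof}
For the hinge loss, $\mu_k$ is the active fraction of the batch. Active examples have margin below $1$, so $-\ip{g_k}{x_k}\le\mu_k$. If $g_k\ne0$ then $\mu_k\ge1/B$, so
\[
L_k\le\min\{\Lambda_k,BS_k\}\le M_k\bar S_k .
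\]
Admissibility gives $(\lambda_kL_k^\kappa)^{1-2p}\le\bar S_k^{\,p}$. By Lemma~\ref{lem:W},
\begin{equation}\label{eq:WS}
W_k\le10c^{-2}\bar S_k^{1+p}.
\end{equation}
Lemma~\ref{lem:comp} with $Y_k=0$ now gives $\bar S_k\le1+\sqrt{10}\,R(c\alpha)^{-1}\bar S_k^{1/2+p}$. Separability forces $R\ge1$, so $\bar S_k^{1/2-p}\le5R/(c\alpha)$. Thus $\bar S_k\le S_*$ and $W_k\le W_*$. The bound on $\|x_k-x_0\|_q$ follows from \eqref{eq:key} and \eqref{eq:mom}, and $N_q\le\|\cdot\|_q$ by H\"older's inequality.

In the quantized case, every entry of $g_k$ is an integer multiple of $1/G$, where $G=Bm^{1/r}/(\alpha h)$. Hence $|g_k|\le Gg_k^2$, so $|s_k|\le G\nu_k$ and $|\zeta_k|\le G\nu_k^{1-p}$. It follows that $|\zeta_k|^{\kappa'}\le G^{\kappa'}a_k$ and $\|\zeta_k\|_t^t\le G^{\kappa'}W_*$. H\"older's inequality gives $N_t(\zeta_k)^t\le m^{t/q-1}\|\zeta_k\|_t^t$. The powers of $m$ cancel because $t/q+\kappa'/r=2/q+\kappa'=1$. Apply \eqref{eq:mom} again.
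\end{proof}

We use the following standard margin bound (\citealp{bartlett}; see also \citealp[Chapters 12 and 13]{anthony}). Suppose a class of real functions has fat-shattering dimension at most $d$ at scale $1/16$. Then with probability at least $1-\delta$, every function in it satisfies
\begin{equation}\label{eq:bart}
\err\le2\,\widehat{\err}+C_0\,\frac{(d+1)\log^2(2n)+\log(1/\delta)}n,
\end{equation}
where $\widehat{\err}$ is the fraction of training margins below $1$ and $C_0$ is universal.

\begin{lem}\label{lem:margin}
Let $2\le t\le q$. With probability at least $1-\delta$, every $x$ satisfies
\[
\err(x)\le2\,\widehat{\err}(x)+C_t\,\frac{(1+N_t(x)^t)\log^2(2n)+\log(1/\delta)}n,
\]
where $C_t$ depends only on $t$.
\end{lem}

\begin{proof}
The conjugate exponent $t'$ lies in $[r,2]$, so $\|X\|_{t'}\le1$. Suppose the networks with $N_t(x)\le\rho$ shatter $d$ such inputs $X_1,\dots,X_d$ at scale $1/16$. For independent random signs $\varepsilon_i$,
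\[
\frac d{16}\le\E\sup_{N_t(x)\le\rho}\sum_i\varepsilon_iF(x;X_i)\le\rho\,\E\sup_{\|w\|_t\le1}\Big|\sum_i\varepsilon_i\sigma(\ip w{X_i})\Big|\le2\rho\,\E\Big\|\sum_i\varepsilon_iX_i\Big\|_{t'} .
\]
The second step uses the homogeneity of $\sigma$, and the third uses the contraction inequality \citep[Theorem 4.12]{ledoux}. Since $t'\le2$,
\[
\E\Big\|\sum_i\varepsilon_iX_i\Big\|_{t'}^{t'}\le\sum_j\Big(\sum_iX_{i,j}^2\Big)^{t'/2}\le\sum_i\|X_i\|_{t'}^{t'}\le d .
\]
Hence $d\le(32\rho)^t$. Apply \eqref{eq:bart} with $\rho^t=j$ and failure probability $\delta2^{-j}$ for $j=1,2,\dots$, and take a union bound.
\end{proof}

\subsection{Generalization rate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:norm}, $\sum_k\lambda_k\mu_k\le S_*$, so $s_k$ and $\nu_k$ converge. For each coordinate, either $\nu_{k,d}$ has a positive limit or $\zeta_{k,d}=0$ for all $k$. Hence $z_k$ converges, and $x_k$ has the same limit $x_\infty$.

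Suppose $\Lambda_\infty=\infty$. Then almost surely $\sum_k\lambda_k\mathbf 1\{i\in I_k\}=\infty$ for every $i$, because the terms are independent and bounded and their means have a divergent sum. An example that is active at $x_\infty$ is active at $x_k$ for all large $k$, which would make $S_k$ unbounded. So $\widehat{\err}(x_\infty)=0$.

For finite $T$ we have $\E\,\widehat{\err}(x_k)=\E\mu_k$, and therefore $\E\sum_{k<T}\lambda_k\widehat{\err}(x_k)\le S_*$. Apply Lemma~\ref{lem:margin} with $\delta=1/(2n)$, together with the norm bounds of Lemma~\ref{lem:norm} and $N_t(x_0)\le N_2(x_0)\le1$. These norm bounds also hold for $x_\infty$. The choice $t=q$ gives \eqref{eq:up1}, and $t=2+\kappa'$ gives \eqref{eq:up2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\tau=\log(e+\Lambda_T)$. Both losses satisfy $|\ell'(t)|\,t\le\tau|\ell'(t)|+\tau e^{-\tau}$ for all $t$. So for $k\le T$,
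\[
-\sum_{j<k}\lambda_j\ip{g_j}{x_j}\le\tau\bar S_T .
\]
Since $\lambda_jL_j\le1$, Lemma~\ref{lem:W} gives $W_k\le10c^{-2}\tau\bar S_T$. Lemma~\ref{lem:comp} then gives $\bar S_T\le1+C\sqrt\tau\,\bar S_T^{2/3}+Y_T/\alpha$. By Young's inequality, $\bar S_T\le C\tau^{3/2}+2Y_T/\alpha$. As $\E Y_T=\Lambda_T\ell_*$,
\[
\E\bar S_T\le C(\tau^{3/2}+\Lambda_T\ell_*).
\]
By \eqref{eq:key} and \eqref{eq:mom}, $N_4(x_k)^4\le C\Lambda_T\tau\bar S_T$ for $k\le T$. Active examples have $|\ell'|\ge1/4$, so $\E\,\widehat{\err}(x_k)\le4\E\mu_k$. Lemma~\ref{lem:margin} yields
\[
\E\,\Err_T\le C\left(\frac1{\Lambda_T}+\frac{\Lambda_T\tau\log^2(2n)}n\right)\E\bar S_T .
\]
Finally, $\tau\le2\log(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l4}]
The schedule is admissible, so \eqref{eq:WS} holds; its proof did not use the margin. By subadditivity of $t\mapsto t^{2/3}$,
\[
\|a_k\|_2^2=\sum_d\nu_{k,d}^{2/3}\le\sum_{j<k}\lambda_j^{2/3}\|g_j\|_{4/3}^{4/3}\le B^{1/3}S_k .
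\]
Since $\|U\|_4\le R/\alpha$, we get $\sum_da_{k,d}U_d^2\le B^{1/6}S_k^{1/2}R^2/\alpha^2$. The first inequality of Lemma~\ref{lem:comp} becomes
\[
\bar S_k\le1+\frac{\sqrt{10}\,R}{c\alpha}B^{1/12}\bar S_k^{11/12}.
\]
Again $R\ge1$, so $\bar S_k\le B(5R/(c\alpha))^{12}$. With this value of $S_*$, the $\ell_4$ bound of Lemma~\ref{lem:norm} and the proof of Theorem~\ref{thm:upper} apply unchanged.
\end{proof}

\section{Lower bounds}

For the linear model, training and test margins depend only on the signed input $yX$. We specify its distribution and take $y$ to be an independent random sign. The vectors $\mathbf e_j$ are the standard basis, and $\mathbf 1$ is the all-ones vector.

\subsection{Three shared coordinates}

Let $h=1/4$. In both constructions for Theorem~\ref{thm:lower}, $\|X\|_1\le1$ and the first three coordinates of $yX$ are either $h(1,1,1)$ or $h(1,-1,-1)$. We call these examples \emph{aligned} and \emph{opposed}, respectively. The vector $u=4\mathbf e_1$ gives margin $1$ on all of them.

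Split $\mu_k=\mu_k^++\mu_k^-$ into the active aligned and active opposed fractions of the batch, and put
\[
A_k=\sum_{j<k}\lambda_j\mu_j^+,\qquad Q_k=\sum_{j<k}\lambda_j(\mu_j^+)^2\le A_k,\qquad O_k=\sum_{j<k}\lambda_j\mu_j^- .
\]
Let $t_0=(c/50)^2$ and $\vartheta=t_0/102$. The next lemma says that the shared coordinates vote against the opposed examples for as long as those examples have received little total weight.

\begin{lem}\label{lem:anchor}
Let $p\in[0,1/2]$, and let $Z_j=h^{1-2p}A_j/Q_j^{\,p}$.
\begin{enumerate}
\item[(i)] We always have $\|z_j\|_\infty\le\Lambda_j^{1-p}$. All examples are active at $x_j$ while $\Lambda_j<1$.
\item[(ii)] If $O_j\le\vartheta$ and $\Lambda_j\ge t_0$, then $Q_j\ge100\vartheta$ and $z_{j,1},z_{j,2},z_{j,3}\in[0.9Z_j,1.13Z_j]$. Moreover $Z_j\ge hA_j^{1-p}$.
\item[(iii)] If $O_k\le\vartheta$ and $\Lambda_k\ge1$, then $x_{k,1}-x_{k,2}-x_{k,3}\le-c/400$.
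\end{enumerate}
\end{lem}

\begin{proof}
(i) Use $s_j^2\le\Lambda_j\nu_j$ and $\nu_j\le\Lambda_j$, followed by \eqref{eq:mom} and $\|X\|_1\le1$.

(ii) While $\Lambda_i<1$, part (i) gives $(\mu_i^+)^2=(1-\mu_i^-)^2\ge1-2\mu_i^-$. Therefore
\begin{equation}\label{eq:Q}
Q_j\ge\min\{\Lambda_j,1\}-2O_j .
\end{equation}
Under the hypotheses, $Q_j\ge100\vartheta\ge100\,O_j$. For $d\le3$ we have $-s_{j,d}=h(A_j\pm O_j)$, which lies between $0.99hA_j$ and $1.01hA_j$. By the triangle inequality, $|\sqrt{\nu_{j,d}}-h\sqrt{Q_j}|\le h\sqrt{O_j}\le0.1h\sqrt{Q_j}$. Since $2p\le1$, the stated range follows. The last claim uses $Q_j\le A_j$.

(iii) Let $\Delta_j=z_{j,1}-z_{j,2}-z_{j,3}$ for $j\le k$. If $\Lambda_j<t_0$, then $\Delta_j\le3\sqrt{t_0}$ by (i). Otherwise $\Delta_j\le-Z_j/2$ by (ii). By \eqref{eq:Q}, $A_k\ge1/2$, so $Z_k\ge1/8$. Now \eqref{eq:mom} gives $x_{k,1}-x_{k,2}-x_{k,3}\le-c/16+3c/50=-c/400$.
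\end{proof}

Let $k_1$ be the first index with $\Lambda_{k_1}\ge1$. Then $\Lambda_{k_1}\le2$, so the steps $k_1\le k<T$ have total weight at least $\Lambda_T-2\ge\Lambda_T/2$. The negative margins found below are bounded away from zero uniformly in $k$. They therefore persist at $x_\infty$, which covers the case $T=\infty$.

\subsection{Sparse inputs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $J=8n^2$. With probability $1-\phi$ let $yX=h(1,1,1,0)$. With probability $\phi$ let $yX=h(1,-1,-1,\mathbf e_j)$, where $j$ is uniform in $\{1,\dots,J\}$.

Coordinates $j$ that do not occur in the training set keep weight zero. So by Lemma~\ref{lem:anchor}(iii), on the event $O_T\le\vartheta$ we have $\err(x_k)\ge\phi/2$ for $k_1\le k<T$, and hence $\Err_T\ge\phi/4$. We show that this event has probability at least $1/2$ for some $\phi$ of order $1/\Lambda_T$, and also for some $\phi$ of order $B^{\kappa'}/n$. The larger choice proves the claim.

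For finite $T$ and $\phi=\vartheta/(2\Lambda_T)$, we have $\E O_T\le\phi\Lambda_T=\vartheta/2$, and Markov's inequality applies.

For the second choice, $K_1,K_2,K_3$ denote constants that depend only on $c$. Consider any $k$ with $O_k\le\vartheta$. If $A_k\ge1$, then Lemma~\ref{lem:anchor}(i), (ii) and \eqref{eq:mom} give
\[
x_{k,1}+x_{k,2}+x_{k,3}\ge2.7\,c\,h\sqrt{A_k}-1 .
\]
So the aligned examples are inactive whenever $A_k$ exceeds a constant. As $A_k$ grows by at most $1$ per step, $A_k\le K_1$. Parts (i) and (ii) of the lemma then give $|x_{k,d}|\le K_2$ for $d\le3$.

With probability at least $3/4$, the opposed training examples have distinct indices $j$. Assume this holds. Let $o_i$ be the contribution of opposed example $i$ to $O_k$. On its private coordinate, $s_k=-ho_i$ and $\nu_k=h^2o_i/B$. The $z$-values of this coordinate are nonnegative, so its weight in $x_k$ is at least
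\[
c\,h^{1-2p}B^{p}o_i^{1-p}.
\]
The example can be active only if this is below $1/h+3K_2$, which requires $o_i=O(B^{-\kappa'})$. One step adds at most $1/B\le B^{-\kappa'}$ to $o_i$. Hence $o_i\le K_3B^{-\kappa'}$ still holds after step $k$, where we take $K_3\ge1$.

By induction, $O_k\le\vartheta$ for all $k$ if there are at most $\vartheta B^{\kappa'}/K_3$ opposed training examples. For $\phi=\vartheta B^{\kappa'}/(4K_3n)$, this has probability at least $3/4$ by Markov's inequality.
\end{proof}

\subsection{Real-valued inputs}

Here a rare class has many tiny features. Fitting that class makes their weights large, which harms test inputs in which one of these features is large.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Write $M=M_T=\min\{\Lambda_T,B\}$. By part (a), it suffices to prove a lower bound of order $\min\{1,M^\kappa/n\}$ when $p>0$ and $M$ exceeds a constant depending on $p$ and $c$.

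Take $S_*$ and $W_*$ from Lemma~\ref{lem:norm} with $R=4$ and $\alpha=1$, and put $C_*=S_*^\kappa W_*$. We will choose a small constant $\eta$, and then a small constant $\eta'\le1/200$. Set
\[
\phi=\frac{400S_*}M,\qquad J=\lceil\eta M^\kappa\rceil,\qquad\delta=\frac1{14S_*J},\qquad\psi=\eta'\min\{1,J/n\}.
\]
We may assume $M$ is large enough that $\phi\le1/1600$ and $J\le2\eta M^\kappa$. In $\R^{3+J}$, let
\[
yX=\begin{cases}
(h,-h,-h,\ \delta\mathbf 1)&\text{with probability }\phi\quad\text{(the \emph{dense} example)},\\
(h,h,h,\ -h\mathbf e_j)&\text{with probability }\psi/J\text{ for each }j\quad\text{(a \emph{spike})},\\
(h,h,h,\ 0)&\text{otherwise.}
\end{cases}
\]
Let $V=\sum_{k<T}\lambda_k(\mu_k^-)^2$. Let $\Theta$ be the total weight $\sum\lambda_k$ of the steps $k<T$ at which the dense example has margin below $1$.

\emph{A likely event.} Let $\hat\phi$ be the fraction of training examples that are dense. Since $n\phi\ge400$, Chebyshev's inequality gives $\phi/2\le\hat\phi\le2\phi$ with probability at least $0.99$. Condition on such a sample. The dense fraction of a batch has mean $\hat\phi$ and second moment at most $\hat\phi(\hat\phi+1/B)$. Whether the dense example is active at step $k$ is decided before $I_k$ is drawn. Since $O_T\le S_*$,
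\[
\E\Theta=\frac{\E O_T}{\hat\phi}\le\frac M{200},\qquad\E V\le\left(\hat\phi+\frac1B\right)\E O_T\le\frac{801S_*^2}M .
\]
Unconditionally, $\E O_{k_1}\le2\phi$, and the expected number of training spikes is at most $\eta'J$. By Markov's inequality, with probability at least $0.9$ there are at most $100\eta'J$ training spikes and
\[
\Theta\le M/4,\qquad V\le K/M,\qquad O_{k_1}\le1/8,
\]
where $K=80100S_*^2$. We work on this event.

\emph{The shared coordinates stay bounded.} All examples are active before step $k_1$, so for $d\le3$,
\[
\nu_{k_1,d}\ge h^2\sum_{j<k_1}\lambda_j(1-2\mu_j^-)^2\ge h^2(1-4O_{k_1})\ge h^2/2 .
\]
Together with $|s_{k,d}|\le hS_*$ and Lemma~\ref{lem:anchor}(i), this gives $|x_{k,d}|\le2S_*$ for all $k$ and all $d\le3$.

\emph{The unseen coordinates become large.} Call one of the last $J$ coordinates \emph{unseen} if no training spike uses it. At least $J/2$ of them are unseen. They all receive the gradients $-\delta\mu_k^-$, so they share one weight $v_k\ge0$ in $x_k$. Let $k_1\le k<T$ be a step at which the dense example is inactive. We claim that $v_k\ge7S_*$.

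If $O_k>\vartheta$, then using $\delta\ge1/(28S_*\eta M^\kappa)$ and $\kappa(1-2p)=p$,
\[
v_k\ge c\,\frac{\delta\,O_k}{(\delta^2V)^p}\ge c\,\vartheta\,\delta^{1-2p}\left(\frac MK\right)^p\ge\frac{c\,\vartheta}{K^p(28S_*\eta)^{1-2p}} .
\]
Choose $\eta$ so that the right side is at least $7S_*$.

If $O_k\le\vartheta$, then by Lemma~\ref{lem:anchor}(iii) the shared coordinates contribute negatively to the dense margin. By H\"older's inequality and Lemma~\ref{lem:norm}, the coordinates used by training spikes contribute at most
\[
\delta\,(100\eta'J)^{1/r}(C_*M^\kappa)^{1/q}\le(100\eta')^{1/r}(C_*/\eta)^{1/q}.
\]
Choose $\eta'$ so that this is at most $1/2$. The dense margin is at least $1$, so $\delta Jv_k\ge1/2$. This is again $v_k\ge7S_*$.

At every such step, a spike on an unseen coordinate has margin at most $h(6S_*-7S_*)<0$. So $\err(x_k)\ge\psi/2$. These steps have total weight at least $\Lambda_T/2-M/4\ge\Lambda_T/4$. Therefore $\E\,\Err_T\ge0.9\,\psi/8$, which has the required order.
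\end{proof}

\subsection{Other methods and other norms}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(a) This is a span argument in the spirit of \citet{span}. Let $yX=(\tfrac12J^{-3/4}\mathbf 1,\ \omega)\in\R^{J+n}$, where $\omega$ is uniform on $[-\frac1{2n},\frac1{2n}]^n$. Then $\|X\|_{4/3}\le1$. The vector $u=(2J^{-1/4}\mathbf 1,0)$ has margin $1$ and $\|u\|_4=2$.

The training vectors $\omega_1,\dots,\omega_n$ are almost surely linearly independent. So there is $\rho>0$, not depending on $J$, such that with probability at least $1-\eta$,
\[
\Big\|\sum_iv_i\omega_i\Big\|_\infty\ge\rho\|v\|_1\quad\text{for all }v\in\R^n .
\]
For $x=\sum_iv_iy_iX_i$ with $v\ne0$, the test margin is
\[
\frac{\sum_iv_i}{4\sqrt J}+\Big\langle\sum_iv_i\omega_i,\ \omega\Big\rangle .
\]
The second term is symmetric and has density at most $n/(\rho\|v\|_1)$. Hence $\err(x)\ge1/2-n/(4\rho\sqrt J)$. Also $\err(0)=1/2$. Take $J$ large.

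(b), (c) Each of these methods has the form $x_{k,d}=\Phi_k(g_{0,d},\dots,g_{k-1,d})$, where $\Phi_k$ is positively homogeneous of some degree $\chi<1$. In (b) we have $\chi=0$, and we set $t=1$. In (c) we have $\chi=1-2p$. In both cases there is a finite $K$ with $|\Phi_k|\le K$ on $[-1,1]^k$ for all $k\le T$.

Use one signal coordinate and $J\ge n/\eta$ blocks of $N$ coordinates each. With $b=N^{-1/t}/2$ and $0<\rho\le1/(4J)$, let
\[
yX=\left(\tfrac18,\ \ b\rho\mathbf 1-b\mathbf 1_{\text{block }j}\right),\qquad j\text{ uniform in }\{1,\dots,J\}.
\]
Then $\|X\|_t\le1$, and $u=8\mathbf e_1$ has margin $1$.

The signal coordinate receives the gradients $-\mu_k/8$, with $\mu_0=1$ and $\mu_k\in\{0,1/B,\dots,1\}$. So for $1\le k\le T$, its weight $x_{k,1}$ lies in a finite set of positive numbers that does not depend on $N$, $J$ or $\rho$. By homogeneity, every coordinate of a block not selected by a training example has weight $(8b\rho)^\chi x_{k,1}$. The coordinates of the other blocks have weights at most $Kb^\chi$. A test example that selects a new block therefore has margin at most
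\[
\frac{x_{k,1}}8+Nb^{1+\chi}\Big[-(1-\rho J)(8\rho)^\chi x_{k,1}+\rho nK\Big].
\]
Since $\chi<1$, we can fix $\rho$, independently of $N$, so that the bracket is at most $-(8\rho)^\chi x_{k,1}/2$. In (b), $N=1$ makes the margin at most $-x_{k,1}/8$. In (c), $t>1+\chi$, so $Nb^{1+\chi}\to\infty$ as $N\to\infty$, and the margin is negative for large $N$. A test example selects a new block with probability at least $1-n/J\ge1-\eta$.
\end{proof}

\end{document}
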